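# Tight Bounds for Learning Hidden Markov Models from Short Prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral algorithm of Hsu, Kakade and Zhang learns a full-rank hidden Markov model (HMM) from the first three symbols of independent sequences. Its sample size is polynomial in $1/\sigma$, where $\sigma$ is the smallest nonzero singular value of the matrix of pair probabilities. We find the best possible polynomial. With $n$ symbols and a sufficiently large fixed number of states, estimating the law of $t$ observations to $L_1$ error $\epsilon$ takes $\Theta\big(t^2\epsilon^{-2}(\sigma^{-d}+n\sigma^{-2})\big)$ sequences. The exponent is $d=4$ if three symbols of each sequence are seen, and $d=3$ if four are seen. With any fixed number from five on, it is $2$ for stationary chains and remains $3$ in general. The lower bounds hold for every estimator, and a polynomial-time spectral algorithm attains them.

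## 1 Introduction

When the parameter matrices of an HMM have full rank, the law of its first three observations determines the whole process. Hsu, Kakade and Zhang (2012), henceforth HKZ, turned this fact into an efficient learning algorithm. For $m$ states and $n$ symbols, their Theorem 6 approximates the law of $t$ observations from a number of triples of order at most
$$\frac{t^2}{\epsilon^2}\cdot\frac{m}{\sigma_m(O)^2}\left(\frac1{\sigma^4}+\frac n{\sigma^2}\right).$$
Here $O$ is the observation matrix, and $\sigma$ is the $m$th singular value of the matrix of pair probabilities. Since $\sigma_m(O)$ can be of order $\sigma$, the bound can grow as $\sigma^{-6}+n\sigma^{-4}$.

It is natural to ask which of these factors are needed, and whether anything is lost by reading only three symbols. We answer both questions. For a fixed number of states, the bound becomes optimal among all estimators based on triples once the factor $\sigma_m(O)^{-2}$ is deleted. Reading more symbols changes only the exponent $4$, as follows.

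| Symbols read per sequence | $3$ | $4$ | any fixed $L\ge5$ |
|---|---|---|---|
| Arbitrary initial distribution | $4$ | $3$ | $3$ |
| Stationary initial distribution | $4$ | $3$ | $2$ |

Our second result concerns prediction of the next symbol. For stationary HMMs obeying the positivity condition of HKZ, the sample size needed for KL error $\epsilon$ at all times is of order $\epsilon^{-1}\sigma^{-d}$, with the same exponents $d=4,3,2$.

The example for triples has four states. A hidden bit is observed clearly at every other step, and faintly in between. The clear observations reveal only the product of their clarity and the persistence of the bit. To separate these two quantities, a learner must measure the correlation between two faint observations, which is of order $\sigma^2$. A fourth symbol exposes the persistence at order $\sigma$. However, four more states can be added to cancel that signal down to $\sigma^{3/2}$.

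The matching algorithm differs from that of HKZ in two ways. It may use two symbols on either side of the current one, which replaces an inverse singular value by its square root. It also projects the current symbol onto an estimated subspace, which separates the cost of a large alphabet from the cost of poor conditioning. We do not determine the optimal dependence on $m$, and our lower bounds concern prefixes whose length does not grow with $t$.

### 1.1 Related Work

Both changes to the algorithm have precedents. HKZ suggested using several symbols at once when $O$ is rank deficient, and Siddiqi, Boots and Gordon (2010) developed this idea. We show that it improves the worst-case rate even at full rank, by way of the matrix arithmetic–geometric mean inequality of Bhatia and Kittaneh (1990). Projecting the middle symbol is due to Foster, Rodu and Ungar (2012). They use an orthogonal projection, whereas we need one that is bounded in $L_1$. Our expansion of operator products follows HKZ. Related expansions appear in Jin et al. (2020) and in Fanizza et al. (2023), who obtain the upper bound $O(t^2/\epsilon^2)$ for a much wider class of processes.

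On the side of lower bounds, Mossel and Roch (2006) and Sharan et al. (2017) give hard instances that violate the rank condition. Huang et al. (2018) obtain linear dependence on the alphabet size for well-separated two-state HMMs. Pham et al. (2026) find sharp separation exponents for recovering latent quantities of Gaussian HMMs. Our four-state example exploits the familiar fact that two views do not identify a hidden variable while three do (Chang, 1996).

The closest work is that of Abraham, Gassiat and Naulet (2023), who find minimax rates for nearly degenerate two-state HMMs. They estimate parameters, and lower bounds for parameters do not apply to a learner that only outputs probabilities. Moreover, triples are optimal in their setting. We show that triples are polynomially suboptimal once more states are allowed.

## 2 Preliminaries

### 2.1 Hidden Markov Models

An HMM has hidden states $h_l\in[m]$ and observations $x_l\in[n]$. Its parameters are a transition matrix $T$, an observation matrix $O$, both column stochastic, and the law $\pi$ of $h_1$. Put $\Pi=\operatorname{diag}(\pi)$ and $A_x=T\operatorname{diag}(O_{x,1},\dots,O_{x,m})$. A word $u=x_1\dots x_\ell$ has probability $P(u)=\mathbf 1^\top A_u\pi$, where $A_u=A_{x_\ell}\cdots A_{x_1}$. We write $P^{(\ell)}$ for the law of $x_{1:\ell}$. The matrix of pair probabilities is $P_{2,1}=OT\Pi O^\top$.

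### 2.2 Notation

The Euclidean and spectral norms are written $\|\cdot\|$. For a matrix, $\|\cdot\|_1$ is the largest $L_1$ norm of a column, and $|\cdot|$ is the entrywise absolute value. The indicator vector of $x$ is $e_x$. As in HKZ, $n_0(\varepsilon)\le n$ is the least number of symbols carrying all but $\varepsilon$ of the law of $x_2$.

The positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $m$ and the prefix length $L$ unless stated otherwise. They may change from line to line. The symbol $\lesssim$ hides a factor bounded by a fixed power of $2m$.

### 2.3 Assumptions

**Condition 1 (Conditioning).** $\sigma_m(P_{2,1})\ge\sigma>0$.

This forces $\pi>0$ and $\operatorname{rank}O=\operatorname{rank}T=m$, which is the rank condition of HKZ. It also gives $\sigma\le\sigma_m(O)\le1$, since $\|T\Pi O^\top\|\le1$. We assume it throughout. The next two conditions are used only where stated.

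**Condition 2 (Stationarity).** $T\pi=\pi$.

**Condition 3 (Positivity).** Every entry of every $A_x$ is at least $\alpha>0$.

### 2.4 Learning Model

A learner receives $N$ independent draws from $P^{(L)}$. It knows a class of HMMs containing the target, and it has unlimited running time. We let $N_{\rm joint}$ be the least $N$ for which some learner outputs a real function $\widehat P$ with
$$\sum_{u\in[n]^t}|\widehat P(u)-P(u)|\le\epsilon,$$
with probability at least $2/3$ for every HMM in the class. We define $N_{\rm cond}$ likewise for learners that output conditional distributions, with the requirement
$$\mathbb E_{x_{1:t}}\ln\frac{\Pr[x_t\mid x_{1:t-1}]}{\widehat\Pr[x_t\mid x_{1:t-1}]}\le\epsilon\qquad\text{for all }t.$$

## 3 Hard Instances

Each instance consists of HMMs that nearly agree on prefixes and disagree on sequences of length $t$. Throughout this section,
$$t\ge C,\qquad 0\le\theta\le1/t,\qquad 0<\kappa\le c.$$
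Eventually $\theta$ will be a multiple of $\epsilon/t$, and $\kappa$ a multiple of $\sigma$. In this section $m$ is the number of states of the instance at hand, which is at most $4L+6$.

### 3.1 Definition

Every instance has one *head symbol* for each state, named after that state. Some also have $2k$ *tail symbols* $(j,r)$, with $j\in[k]$ and $r=\pm1$.

A *signed HMM* has states $(i,s)$, consisting of a type $i$ and a sign $s=\pm1$. The types form a Markov chain, and the first sign is uniform. Each move multiplies the sign by an independent $\pm1$ variable. The mean of this variable is the *persistence* of the move, and equals $1$ unless specified. Put
$$f_i=\tfrac12(e_{(i,+)}+e_{(i,-)}),\qquad g_i=\tfrac12(e_{(i,+)}-e_{(i,-)}).$$
State $(i,s)$ emits from the distribution $u_i+sv_i$. Unless specified, $u_i$ is the average of $f_i$ and the uniform distribution on the symbols $(i',\pm)$. Let $\operatorname{sg}(x)=s$ if $x$ is the head symbol $(0,s)$, and $\operatorname{sg}(x)=0$ otherwise.

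**Stationary pairs.** Let $\lambda=1-\theta$. We define a signed HMM $P_\theta$ for each $L$, with the types started from their stationary distribution.

- For $L=3$, the types $0,1$ alternate and both moves have persistence $\lambda$. Set $v_0=g_0/(4\lambda)$ and $v_1=\kappa g_1$.
- For $L=4$, the types perform a simple random walk on the path $0-1-2-3$. Moves between $0$ and $1$ have persistence $\lambda$. Set $u_2=(1-\sqrt\kappa)u_0+\sqrt\kappa f_2$ and
$$v_0=\frac{g_0}{4\lambda},\quad v_1=\kappa g_1,\quad v_2=\sqrt\kappa\,g_2,\quad v_3=\sqrt\kappa\,g_3+2\kappa(1-\lambda^2)g_1.$$
- For $L\ge5$, the types step around the cycle $\mathbb Z_{2L}$, and the move $L\to L+1$ has persistence $\lambda$. Set $v_0=g_0/4$, and $v_i=\sqrt\kappa\,g_i$ for $i\ne0$.

**The junction family.** This family is indexed by $\tau\in\{\pm1\}^k$. The types are $\mathbb Z_{2L+2}$. Type $L+1$ is the *junction* and has four states $(L+1,s,s')$. Every other type has two states $(i,s)$.

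State $(L,s)$ moves to $(L+1,s,s')$ with $s'$ uniform. State $(L+1,s,s')$ *swaps* to $(L+1,s',s)$ with probability $\kappa$, and otherwise moves to $(L+2,s')$. Every other $(i,s)$ moves to $(i+1,s)$. We start from the stationary distribution. Its signs are independent and uniform, and it gives equal weight to all types, except for a factor $1/(1-\kappa)$ at the junction.

Let $\nu_h$ be uniform on the head symbols not of type $0$. Let $\nu$ be the average of $\nu_h$ and the uniform distribution on tail symbols. States of type $0$ always emit their own name. The other states $(i,s)$ emit from $\frac12\nu+\frac12f_i+s\sqrt\kappa\,g_i$. A junction state emits its own name with probability $1/2$, and the tail symbol $(j,r)$ with probability
$$\frac{1/t+\theta\tau_jr}{2k}\ \text{ if }s=s',\qquad \frac{1/4-\theta\tau_jr}{2k}\ \text{ if }s\ne s'.$$
With the remaining probability it emits from $\nu_h$.

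**Delayed instances.** Take an HMM, called the *block*, whose initial weights $\pi_b$ have total mass at most $1/2$. Add states $z_0,\dots,z_L$. For $i<L$, state $z_i$ moves to $z_{i+1}$ with probability $1/2$ and otherwise stays. With probability $\rho\le1/2$, state $z_L$ moves to a block state drawn from a distribution $\mu$, and otherwise it stays. States $z_1,\dots,z_L$ have initial probability $\kappa$ each, and $z_0$ has the remainder.

Each $z_i$ emits its own name with probability $1/2$, and otherwise emits from $\nu$. Here $\nu$ is uniform on all head symbols, averaged with the uniform distribution on tail symbols if there are any. We use three blocks.

(a) For $L=3$ and $\kappa\le w\le c$, take the first stationary pair with $w$ in place of $\kappa$. Let $\mu$ be uniform, $\pi_b=\kappa\mu/(2w)$ and $\rho=1/2$.

(b) Take a signed HMM with types $L,L-1,\dots,0$. A type $i\ge1$ decreases by one with probability $1/2$ and otherwise stays, and type $0$ is absorbing. Set $v_0=g_0/4$, and $v_i=\sqrt\kappa\,g_i$ for $i\ge1$. Let $\pi_b$ be uniform of mass $1/2$, and let $\rho=1/t$. Under $\mu$, the type is $L$ and the sign has mean $t\theta$.

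(c) Take one absorbing state. It emits $(j,r)$ with probability $(1/t+\theta\tau_jr)/(2k)$, and its own name otherwise. Let $\pi_b=\kappa$ and $\rho=1/2$.

### 3.2 Basic Properties

Call $(P_0,P_\theta)$ a *$\beta$-pair* if
$$\chi^2\big(P_\theta^{(L)}\,\|\,P_0^{(L)}\big)\le C\theta^2\beta\qquad\text{and}\qquad\|P_\theta^{(t)}-P_0^{(t)}\|_1\ge ct\theta.$$
Call $(P_\tau)$ a *$\beta$-cube* if it has the following two properties. First, the same $\chi^2$ bound holds between any two members whose indices differ in one coordinate. Second, there are a statistic $Y(x_{1:t})$ and a number $p\ge c$, neither depending on $\tau$, such that
$$\Pr\nolimits_\tau[Y=(j,+)]-\Pr\nolimits_\tau[Y=(j,-)]=p\,t\theta\tau_j/k\qquad\text{for all }j.\tag{1}$$
Either structure forces a sample size of order $t^2/(\epsilon^2\beta)$, by Lemma 11 in the appendix.

**Lemma 1 (Stationary pairs).** *Let $d_3=4$, $d_4=3$, and $d_L=2$ for $L\ge5$. The stationary pairs satisfy:*

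1. $\sigma_m(P_{2,1})\ge c\kappa$;
2. $\|P_\theta^{(L)}-P_0^{(L)}\|_1\le C\theta\kappa^{d_L/2}$;
3. *for some $t'\le t$, the means of $\operatorname{sg}(x_1)\operatorname{sg}(x_{t'})$ under $P_0$ and $P_\theta$ differ by at least $ct\theta$.*

*In particular, they are $\kappa^{d_L}$-pairs.*

**Lemma 2 (Large alphabets).** *The junction family is a $(\kappa^2/k)$-cube with $\sigma_m(P_{2,1})\ge c\kappa$.*

**Lemma 3 (Delayed instances).** *All delayed instances have $\sigma_m(P_{2,1})\ge c\kappa$. Instance (a) is a $\kappa^2w^2$-pair with $\sigma_m(O)\ge cw$. Instance (b) is a $\kappa^3$-pair. Instance (c) is a $(\kappa^2/k)$-cube with $\sigma_m(O)\ge c$.*

### 3.3 Proofs

*Proof of Lemma 1.* Let $J_{ji}$ be the probability that the first two types are $i,j$, and let $\lambda_{ji}$ be the persistence of that move. Then
$$P_{2,1}=\sum_{i,j}J_{ji}\,u_ju_i^\top+\sum_{i,j}J_{ji}\lambda_{ji}\,v_jv_i^\top .$$
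The two sums act on the orthogonal spans of the $f_i$ and the $g_i$. In each case $J$ is a fixed invertible matrix, and the matrix with columns $u_i$ has least singular value at least $c\sqrt\kappa$. So the first sum has least singular value at least $c\kappa$ on its span.

For $L\neq4$, the second sum is a weighted permutation of the $g_i$, with weights at least $c\kappa$. For $L=4$, it is such a permutation, exchanging $0$ with $1$ and $2$ with $3$, plus $O(\kappa^{3/2})$. This proves the first claim.

Given the types $i_{1:L}$, the probability of $x_{1:L}$ is
$$\sum_{S\subseteq[L]}\mathbb E\Big[\prod_{l\in S}s_l\ \Big|\ i_{1:L}\Big]\prod_{l\in S}v_{i_l}(x_l)\prod_{l\notin S}u_{i_l}(x_l).$$
The expectation vanishes for odd $|S|$. For even $S=\{l_1<l_2<\cdots\}$, it is the product of the persistences along the intervals $[l_1,l_2],[l_3,l_4],\dots$, which we call *links*. The *weight* of a link is its persistence product times the two factors $v$ at its ends. Only these weights depend on $\theta$.

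For $L=3,4$, a link receives a factor $\lambda$ for each end of type $0$, and this cancels the $1/\lambda$ in $v_0$. It receives a factor $\lambda^2$ for each interior visit to type $0$. When $L=3$, the only link that depends on $\theta$ therefore has types $101$, and its weight changes by $O(\theta\kappa^2)$.

When $L=4$, the links with an interior $0$ are $101$, $1012$, $1010$ and their reversals. The first two change by $O(\theta\kappa^{3/2})$. The only other dependence on $\theta$ is the change of $O(\theta\kappa)$ in $v_3$. The opposite end of a link ending at type $3$ contributes $O(\sqrt\kappa)$, unless the link is $3210$ or its reversal.

It remains to combine $1010$ with $3210$. These type sequences have probabilities $1/12$ and $1/24$. The parts of their terms that depend on $\theta$ add up to
$$\frac\kappa{48}\;g_1\otimes\big(\lambda^2u_0+(1-\lambda^2)u_2\big)\otimes u_1\otimes g_0 .$$
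Since $u_2-u_0=O(\sqrt\kappa)$, this changes by $O(\theta\kappa^{3/2})$. The reversed sequences combine in the same way.

When $L\ge5$, a prefix containing the move $L\to L+1$ does not visit type $0$. Each link across that move therefore changes by $O(\theta\kappa)$. This proves the second claim.

For the third claim, we use $1-\lambda^K\ge K\theta/2$ for $0\le K\le t$. When $L=3,4$, let $t'$ be the largest odd number not exceeding $t$. Let $V$ count the visits to type $0$ strictly between times $1$ and $t'$. Then
$$\mathbb E_\theta[\operatorname{sg}(x_1)\operatorname{sg}(x_{t'})]=\tfrac1{16}\,\mathbb E\big[\lambda^{2V}\,\mathbf 1\{i_1=i_{t'}=0\}\big].$$
A reversible chain is back at its starting point after an even number of steps with at least the stationary probability of that point. Hence $\Pr[i_1=i_l=i_{t'}=0]\ge6^{-3}$ for every odd $l\le t'$. Summing over $l$ shows that the two means differ by at least $ct\theta$.

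When $L\ge5$, take the largest $t'\le t$ with $t'\equiv1\pmod{2L}$. The mean is $\lambda^{(t'-1)/(2L)}/(32L)$, and the same conclusion follows.

Finally, all emission probabilities are at least $c$. So the $\chi^2$ divergence between the prefix laws is at most $C$ times their squared $L_1$ distance. ∎

*Proof of Lemma 2.* To bound the singular value, it suffices to consider the square submatrix of $P_{2,1}$ on head symbols. The model is invariant under flipping all signs, so this submatrix splits into an even and an odd part. Let $[s]$, $[s']$ and $[ss']$ be the vectors on the junction with the indicated entries.

The even space is spanned by the uniform distributions on the types, together with $[ss']$. On the former, $T$ is a cyclic shift plus $O(\kappa)$, and $T[ss']=\kappa[ss']$. The even part of $O$ is a diagonal matrix with entries at least $1/2$, plus a nonnegative matrix of rank one. It has bounded inverse by the Sherman–Morrison formula. Since $\pi\ge c$, the even part of $P_{2,1}$ has inverse $O(1/\kappa)$.

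On the odd space, $T$ follows the cycle
$$g_0\to g_1\to\dots\to g_L\to[s]\to[s']\to g_{L+2}\to\dots\to g_0.$$
All weights are of order one, except for the weight $\kappa$ on $[s]\to[s']$. There is one further entry, of weight $\kappa$, on $[s']\to[s]$. The odd part of $O$ is diagonal. Its entries are of order one at $g_0,[s],[s']$, and equal $\sqrt\kappa$ elsewhere. Thus the odd part of $P_{2,1}$ is a weighted permutation $D$ with weights at least $c\kappa$, plus a matrix $E$ with one further entry $O(\kappa)$. Since $(D^{-1}E)^2=0$, its inverse is $D^{-1}-D^{-1}ED^{-1}=O(1/\kappa)$.

Next, write $\nu(u)=\prod_l\nu(x_l)$ for $u=x_{1:L}$, and let $\tau'$ be $\tau$ with coordinate $j$ flipped. We claim that
$$P_\tau(u)\ge c\,\nu(u),\qquad |P_\tau(u)-P_{\tau'}(u)|\le C\theta\kappa\,\nu(u)\,\mathbf 1\{u\text{ contains }(j,\pm)\}.\tag2$$
The first inequality comes from the type sequence $1,\dots,L$.

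For the second, only prefixes that visit the junction matter. They do not visit type $0$, so each of their emission probabilities is at most $C\nu(x)$. Flipping $\tau_j$ changes the junction's probability of emitting $(j,r)$ by $\pm ss'\theta/k$, and $1/k=4\nu(j,r)$. Prefixes containing a swap have probability $O(\kappa)$, so their contribution obeys (2).

Without a swap there is one junction visit, and $s,s'$ are independent and uniform. Earlier emissions depend only on $s$, and later ones only on $s'$, each through a term $O(\sqrt\kappa)\nu(x)$. Averaging against $ss'$ therefore gains a factor $O(\sqrt\kappa)$ on each side, or gives zero if a side is empty. This proves (2). The words containing $(j,\pm)$ have $\nu$-mass $O(1/k)$, so (2) gives $\chi^2\le C\theta^2\kappa^2/k$.

It remains to define $Y$. A *lap* runs between consecutive visits to type $0$. Call it *marked* if it takes exactly $2L+2$ steps, its two end symbols have equal signs, and its middle symbol is a tail symbol. Marked laps can be recognized from the observations. Let $Y$ be the middle symbol of the first marked lap completed by time $t$, if there is one.

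A marked lap has no swap and has $s=s'$. So, given that it exists, $Y$ equals $(j,r)$ with probability $(1+t\theta\tau_jr)/(2k)$. Laps are marked independently with probability $(1-\kappa)/(2t)$. Their lengths have mean at most $2L+3$ and bounded variance, so at least $t/(8L)$ laps are completed with probability $1-O(1/t)$. Hence $Y$ exists with a probability $p\ge c$ that does not depend on $\tau$, and (1) follows. ∎

*Proof of Lemma 3.* Restrict to head symbols, and use subscripts $z$ and $b$ for the added states and the block. We have $O=M\operatorname{diag}(I,O_b)$. Here $M$ is block triangular with bounded entries, and its diagonal blocks are $\frac12I+c\mathbf 1\mathbf 1^\top$ and $I$. So $M$ has bounded inverse, which gives the claims about $\sigma_m(O)$. Also,
$$M^{-1}P_{2,1}M^{-\top}=\begin{pmatrix}T_z\Pi_z&0\\ \kappa\rho\,O_b\mu\,e_{z_L}^\top&O_bT_b\Pi_bO_b^\top\end{pmatrix}.$$
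The upper diagonal block has inverse $O(1/\kappa)$, because $T_z$ is triangular with diagonal at least $1/2$. The lower one also has inverse $O(1/\kappa)$. In (a) this follows from Lemma 1, and in (c) it is immediate. In (b), the matrix $T_b\Pi_b$ has bounded inverse and $\|O_b^{-1}\|\le C/\sqrt\kappa$. The off-diagonal block is $O(\kappa)$, so the whole inverse is $O(1/\kappa)$.

Paths that stay at $z_0$ give every word $u$ probability at least $c\,\nu(u)$. No path from $z_0$ enters the block within the prefix. We now treat the three cases.

(a) The block's laws on one and two symbols do not depend on $\theta$. So only paths that start in the block contribute to the difference on triples, which is $O\big((\kappa/w)\,\theta w^2\big)$. At time $5$ the chain is in the block with probability at least $c$, and its state is then uniform. Since $\operatorname{sg}$ has mean zero in every $z_i$, the third claim of Lemma 1, applied from time $5$, gives distance at least $ct\theta$.

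(b) The block is entered during the prefix with probability $O(\kappa/t)$. The entering sign has mean $t\theta$. It affects the remaining emissions in the prefix by $O(\sqrt\kappa)$, since type $0$ is out of reach. So the prefix laws differ by $O(\theta\kappa^{3/2})$. By time $t$, the chain has travelled from $z_0$ to type $0$ with probability at least $c$. Hence $\mathbb E_\theta\operatorname{sg}(x_t)\ge ct\theta$, whereas $\mathbb E_0\operatorname{sg}(x_t)=0$.

(c) The prefix visits the block with probability $O(\kappa)$, so (2) holds. Let $Y$ be the last tail symbol in $x_{1:t}$, if any. It is emitted by the block with a probability $p\ge c$ that does not depend on $\tau$. Tail symbols emitted elsewhere are uniform, so (1) holds. ∎

## 4 Optimal Learning from Prefixes

### 4.1 Algorithm

The algorithm uses $a$ past symbols, one current symbol and $b$ future symbols. We take $(a,b)=(1,1)$ for triples and $(1,2)$ for four symbols. For five symbols under Condition 2, we take $(2,2)$. Let $\psi_{i:j}$ be the concatenation of $e_{x_i},\dots,e_{x_j}$, and define
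$$\begin{aligned}
p_1&=\mathbb E[\psi_{1:b}],& H&=\mathbb E[\psi_{a+1:a+b}\,\psi_{1:a}^\top],\\
p_\infty&=\mathbb E[\psi_{1:a}],& H_x&=\mathbb E[\mathbf 1\{x_{a+1}=x\}\,\psi_{a+2:a+b+1}\,\psi_{1:a}^\top].
\end{aligned}$$

> **Algorithm LearnPrefix$(m,a,b)$.** Split the $N$ prefixes into three equal batches.
>
> 1. Estimate $P_{2,1}$ from the first batch. Let $V_1$ hold the top $m$ right singular vectors of the estimate $\widehat P_{2,1}$.
> 2. Form a new estimate $\widehat P'_{2,1}$ from the second batch, and put $W=\widehat P'_{2,1}V_1$. Among the $n\times n$ matrices $\Gamma=WX$ with $\Gamma W=W$, find one minimizing $\|\Gamma\|_1$.
> 3. Compute the empirical averages $\widehat p_1,\widehat p_\infty,\widehat H,\widehat H_x$ on the third batch. Let $\widehat U,\widehat V$ hold the top $m$ left and right singular vectors of $\widehat H$.
> 4. Return
> $$\widehat b_1=\widehat U^\top\widehat p_1,\qquad \widehat b_\infty^\top=\widehat p_\infty^\top(\widehat U^\top\widehat H)^+,\qquad \widehat B_x=\widehat U^\top\Big(\sum_y\Gamma_{xy}\widehat H_y\Big)(\widehat U^\top\widehat H)^+ .$$

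Predictions are made as in HKZ:
$$\widehat P(x_{1:t})=\widehat b_\infty^\top\widehat B_{x_t}\cdots\widehat B_{x_1}\widehat b_1,\qquad \widehat\Pr[x\mid u]=\frac{\widehat P(ux)}{\sum_y\widehat P(uy)}.$$
Step 2 is a linear program, so the running time is polynomial in $m$, $n$ and $N$.

### 4.2 Main Results

Recall that $d_3=4$, $d_4=3$, and $d_L=2$ for $L\ge5$.

#### 4.2.1 Joint Probability Accuracy

**Theorem 4.** *Fix $L\ge3$ and $m\ge4L+6$. Let $n\ge2m$, $t\ge C$ and $0<\sigma,\epsilon\le c$. For the class of HMMs obeying Conditions 1 and 2,*
$$N_{\rm joint}=\Theta\left(\frac{t^2}{\epsilon^2}\Big(\frac1{\sigma^{d_L}}+\frac n{\sigma^2}\Big)\right).$$
*For the class obeying Condition 1 alone, the same holds with $\max\{d_L,3\}$ in place of $d_L$.*

The bound of HKZ treats $\sigma_m(O)$ as a separate parameter. In their setting, we can determine the dependence on this parameter as well.

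**Theorem 5.** *In the setting of Theorem 4, let $L=3$ and $\sigma\le\omega\le c$. For the class of HMMs obeying Condition 1 and $\sigma_m(O)\ge\omega$,*
$$N_{\rm joint}=\Theta\left(\frac{t^2}{\epsilon^2\sigma^2}\Big(\frac1{\omega^2}+n\Big)\right).$$

All the upper bounds come from one guarantee, which has one factor for the past and one for the future:
$$R=\begin{cases}1/\sigma&a=1,\\ 1/\sqrt\sigma&a=2,\end{cases}\qquad\qquad S=\begin{cases}1/\sigma_m(O)&b=1,\\ 1/\sqrt\sigma&b=2.\end{cases}$$
Like the guarantee of HKZ, it counts only the frequent symbols.

**Theorem 6.** *There is an absolute constant $c_0$ with the following property. Let $M=(2m)^{c_0}$, $t\ge1$ and $0<\epsilon,\eta<1$. Assume Condition 1, and also Condition 2 if $a=2$. If*
$$N\ge M\,\frac{t^2}{\epsilon^2}\left(R^2S^2+\frac{n_0\big(\epsilon\sigma/(Mt)\big)}{\sigma^2}\right)\log\frac2\eta,$$
*then with probability at least $1-\eta$, LearnPrefix has $L_1$ error at most $\epsilon$ on words of length $t$.*

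#### 4.2.2 Conditional Probability Accuracy

The instances of Section 3 mix slowly or have zero entries. The exponents of $\sigma$ do not depend on these features.

**Theorem 7.** *Fix $L\ge3$, $n\ge m\ge4L$, and $\alpha>0$ sufficiently small in terms of $m$ and $n$. For the class of HMMs obeying Conditions 1, 2 and 3, and all sufficiently small $\sigma,\epsilon>0$,*
$$N_{\rm cond}=\Theta\left(\frac1{\epsilon\,\sigma^{d_L}}\right).$$
*Here the constants also depend on $n$ and $\alpha$. LearnPrefix attains the upper bound.*

For comparison, the bound in Theorem 7 of HKZ contains the term $\epsilon^{-4}\gamma^{-4}\sigma_m(O)^{-2}\sigma^{-4}$, where $\gamma=\min_{\|v\|_1=1}\|Ov\|_1$.

## 5 Proofs

Let $F=O$ if $b=1$, and let $F$ be $O$ stacked on $OT$ if $b=2$. Let $G=\mathbb E[e_{h_a}\psi_{1:a}^\top]$ and $Z=TG$. Conditional independence gives
$$p_1=F\pi,\qquad p_\infty^\top=\mathbf 1^\top Z,\qquad H=FZ,\qquad H_x=FA_xZ .$$
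In each case $P_{2,1}$ is a submatrix of $H$, so $\sigma_m(H)\ge\sigma$. Note also that $R,S\ge1$ and $RS\ge1/\sigma$.

### 5.1 Estimation Errors

Put $\zeta=\|\Gamma O-O\|_1$ and $\delta=(2m)^{c_1}\sqrt{\log(2/\eta)/N}$, where $c_1$ is a large absolute constant.

**Lemma 8.** *Suppose $\delta\le\sigma/4$, and fix $0\le\varepsilon<1$. With probability at least $1-\eta$, each of*
$$\|\widehat p_1-p_1\|,\quad\|\widehat p_\infty-p_\infty\|,\quad\|\widehat H-H\|,\quad\sum_x\Big\|\sum_y\Gamma_{xy}(\widehat H_y-H_y)\Big\|$$
*is at most $\delta$, and $\zeta\lesssim\big(\sqrt{n_0(\varepsilon)}\,\delta+\varepsilon\big)/\sigma$.*

*Proof.* By Auerbach's lemma, the range of $W$ with the $L_1$ norm has a basis of unit vectors $w_i$ whose coordinate functionals have norm one. Extending these functionals by the Hahn–Banach theorem gives a projection of norm at most $m$. Hence $\|\Gamma\|_1\le m$, and $\Gamma=\sum_iw_i\phi_i^\top$ with $\|\phi_i\|_\infty\le m$. The fourth quantity is then at most
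$$\sum_i\Big\|\sum_y\phi_i(y)(\widehat H_y-H_y)\Big\|_F .$$
Given the first two batches, each summand is the error of an average of independent matrices of Frobenius norm at most $2m$. The sum therefore has expectation $\lesssim N^{-1/2}$. The same holds for the first three quantities and for $\|\widehat P_{2,1}-P_{2,1}\|$.

Let $E_W=W-P_{2,1}V_1$ and $q_x=\Pr[x_2=x]$. Given the first batch, each entry in row $x$ of $E_W$ has expected absolute value at most $\min\{2q_x,\sqrt{3q_x/N}\}$. So the entries of $|E_W|$ have expected sum $\lesssim\sqrt{n_0(\varepsilon)/N}+\varepsilon$.

Each of these six quantities changes by $\lesssim1/N$ when one prefix in its batch changes. By the bounded differences inequality (McDiarmid, 1989), with probability at least $1-\eta$ none exceeds its expectation by more than $\delta/2$.

On this event, $\sigma_m(P_{2,1}V_1)\ge\sigma-2\delta\ge\sigma/2$. Write $P_{2,1}V_1=OK$. Since $\|O\|\le\sqrt m$, we have $\|K^{-1}\|\le2\sqrt m/\sigma$. The identity $\Gamma W=W$ gives $(\Gamma-I)O=-(\Gamma-I)E_WK^{-1}$, and the bound on $\zeta$ follows. ∎

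### 5.2 Proof of Theorem 6

The gain from a second symbol comes from the following case of the inequality of Bhatia and Kittaneh.

**Lemma 9.** *If $X,Y\in\mathbb R^{n\times m}$ and $\sigma_m(XY^\top)\ge\sigma$, then $X^\top X+Y^\top Y\succeq2\sigma I$.*

*Proof.* Let $Q=Y^\top Y$. The squared nonzero singular values of $XY^\top$ are the eigenvalues of $Q^{1/2}X^\top XQ^{1/2}$. Hence $X^\top X\succeq\sigma^2Q^{-1}$. Finally, $Q+\sigma^2Q^{-1}\succeq2\sigma I$. ∎

Let $\bar A_x=\sum_y\Gamma_{xy}A_y$. These are the operators obtained by replacing $O$ with $\Gamma O$. The next lemma bounds the stretches of a product that lie before, after and between estimation errors.

**Lemma 10.** *Suppose $\|\widehat H-H\|\le\delta\le\sigma/4$ and $\zeta\le1/t$. Then $\Phi=(\widehat U^\top F)^{-1}$ and $\Psi=(Z\widehat V)^{-1}$ exist, with $\|\Phi\|\le2S$ and $\|\Psi\Phi\|\le2/\sigma$. For $0\le\ell\le t$,*
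$$\sum_{|u|=\ell}\|\Psi\bar A_u\pi\|\lesssim R,\qquad\sum_{|u|=\ell}\|\mathbf 1^\top\bar A_u\Phi\|\lesssim S,\qquad\sum_{|u|=\ell}\|\Psi\bar A_u\Phi\|\lesssim RS .$$
*Under Conditions 2 and 3, we also have $\|\Psi T\|\lesssim R/\sqrt\alpha$.*

*Proof.* Let $U$ be an orthonormal basis of the common range of $H$ and $F$. We have $\|(I-\widehat U\widehat U^\top)H\|\le2\delta$, so $\|(I-\widehat U\widehat U^\top)U\|\le1/2$. Hence $\Phi=F^+U(\widehat U^\top U)^{-1}$ is $F^+$ multiplied on the right by a matrix of norm at most $2/\sqrt3$. Likewise, $\Psi$ is $Z^+$ multiplied on the left by such a matrix. It therefore suffices to bound the same expressions with $F^+$ and $Z^+$. In particular, $Z^+F^+=H^+$ gives the bound on $\Psi\Phi$.

If $b=2$, apply Lemma 9 to $P_{2,1}=(OT\Pi^{1/2})(O\Pi^{1/2})^\top$. It gives
$$\sigma_m(F)\ge\sigma_m(F\Pi^{1/2})\ge\sqrt{2\sigma}.$$
Thus $\|F^+\|\le S$ for both values of $b$.

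The columns of $\Gamma O$ have $L_1$ norm at most $1+\zeta$. So, entrywise,
$$\sum_{|u|=\ell}|\bar A_u|\le(1+\zeta)^\ell\,T^\ell\le3T^\ell.$$
This gives $\sum_{|u|=\ell}\|\bar A_u\|\le3m$ and bounds the second sum. If $a=1$, then $\|Z^+\|\le\|F\|/\sigma\lesssim R$, and all remaining claims follow.

Now let $a=2$. By stationarity, $G=[\,T\Pi O^\top,\ \Pi O^\top\,]$. Applying Lemma 9 to $P_{2,1}=(O\Pi^{1/2})(\Pi^{-1/2}T\Pi O^\top)$ gives $\sigma_m(\Pi^{-1/2}G)\ge\sqrt{2\sigma}$. We have
$$Z^+=(\Pi^{-1/2}G)^+\,\Pi^{-1/2}T^{-1},\qquad F^+=\Pi^{1/2}(F\Pi^{1/2})^+ .$$
For $\ell\ge1$, the factor $T^{-1}$ cancels the leftmost factor of $\bar A_u$. Hence $\sum_{|u|=\ell}|T^{-1}\bar A_u|\le3T^{\ell-1}$ entrywise. Stationarity also gives
$$[T^{\ell-1}]_{ij}\le\min\{1,\pi_i/\pi_j\}\le\sqrt{\pi_i/\pi_j}.$$
So all entries of $\Pi^{-1/2}T^{\ell-1}\Pi^{1/2}$ and of $\Pi^{-1/2}T^{\ell-1}\pi$ are at most one. This bounds the first and third sums for $\ell\ge1$. For $\ell=0$, use $T^{-1}\pi=\pi$ and $\|H^+\|\le1/\sigma=RS$.

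The last claim follows from the formula for $Z^+$, since Conditions 2 and 3 give $\pi\ge\alpha$. ∎

*Proof of Theorem 6.* For $c_0$ large, the assumption on $N$ gives $\delta\le\sigma/4$. Work on the event of Lemma 8 with $\varepsilon=\epsilon\sigma/(Mt)$. Then $\zeta\le\epsilon/(20t)$, so Lemma 10 applies.

Let $E_0=\widehat U^\top(\widehat H-H)\widehat V$ and $E=-E_0(I+\Psi\Phi E_0)^{-1}$, so that $\|E\|\le2\delta$. Then
$$(\widehat U^\top\widehat H)^+=\widehat V(\widehat U^\top\widehat H\widehat V)^{-1}=\widehat V\,\Psi\Lambda\Phi,\qquad\text{where }\Lambda=I+\Phi E\Psi .$$
Substituting this into the estimate gives
$$\widehat P(x_{1:t})=(\mathbf 1^\top+\Delta_\infty^\top\Psi)\Lambda\;\widehat A_{x_t}\cdots\widehat A_{x_1}\,(\pi+\Phi\Delta_1),\qquad \widehat A_x=(\bar A_x+\Phi E_x\Psi)\Lambda .\tag3$$
Here $\Delta_1=\widehat U^\top(\widehat p_1-p_1)$, $\Delta_\infty=\widehat V^\top(\widehat p_\infty-p_\infty)$ and $E_x=\widehat U^\top\sum_y\Gamma_{xy}(\widehat H_y-H_y)\widehat V$. By Lemma 8, each of $\|\Delta_1\|$, $\|\Delta_\infty\|$ and $\sum_x\|E_x\|$ is at most $\delta$.

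Formula (3) is a product of $2t+3$ binomials, which we expand. The term containing no error is $\mathbf 1^\top\bar A_{x_{1:t}}\pi$. Conditioning on the hidden path shows that it is within $(1+\zeta)^t-1$ of $P^{(t)}$ in $L_1$.

Consider a term containing $j\ge1$ errors. They are separated by $j-1$ stretches $\Psi\bar A_u\Phi$. At the ends there is at most one stretch $\mathbf 1^\top\bar A_u\Phi$ and at most one stretch $\Psi\bar A_u\pi$. After taking norms, the sum over $x_{1:t}$ factors over the stretches and the errors. By Lemma 10, it is at most $(M_1\delta RS)^j$ for some $M_1\lesssim1$. Therefore
$$\sum_{u\in[n]^t}|\widehat P(u)-P(u)|\le\big((1+\zeta)^t-1\big)+\big((1+M_1\delta RS)^{2t+3}-1\big).$$
For $c_0$ large we also have $M_1\delta RS\le\epsilon/(20t)$, and the right side is at most $\epsilon$. ∎

### 5.3 Proofs of Theorems 4 and 5

The upper bounds follow from Theorem 6, using $n_0\le n$ and either $\sigma_m(O)\ge\sigma$ or $\sigma_m(O)\ge\omega$. Symbols beyond those needed are ignored.

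For the lower bounds, we first pad each instance to $m$ states, if it has fewer. The new states are absorbing, emit their own names, and share half of the initial probability equally. Any remaining symbols are never emitted. Padding preserves stationarity, and changes the bounds of Lemmas 1–3 only by constant factors.

Take $k=\lfloor(n-m)/2\rfloor\ge n/5$. Set $\kappa=C\sigma$ and $w=C\omega$, with the same $C$, large enough that the instances lie in the required classes. Lemma 11 now gives the following lower bounds, each multiplied by $ct^2/\epsilon^2$.

| Instance | Additional property | Lower bound |
|---|---|---|
| Stationary pair | Condition 2 | $\sigma^{-d_L}$ |
| Junction family | Condition 2 | $n\sigma^{-2}$ |
| Delayed (b) | none | $\sigma^{-3}$ |
| Delayed (a) | $\sigma_m(O)\ge\omega$ | $\sigma^{-2}\omega^{-2}$ |
| Delayed (c) | $\sigma_m(O)\ge\omega$ | $n\sigma^{-2}$ |

The first three rows prove Theorem 4, and the last two prove Theorem 5. ∎

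### 5.4 Proof of Theorem 7

Constants in this subsection may depend on $n$. In the upper bound they may also depend on $\alpha$.

*Lower bound.* Pad the stationary pair to $m$ states. Replace $T$ by $\frac12(T+\pi\mathbf 1^\top)$, so that the chain restarts with probability $1/2$ at each step. Then replace each symbol, with probability $1/2$, by a uniform one. The resulting HMMs obey Condition 2, and they obey Condition 3 for all sufficiently small $\alpha$.

The first change multiplies $P_{2,1}$ on the left by $\frac12(I+O\pi\mathbf 1^\top)$. The second multiplies it on both sides by $\frac12(I+\mathbf 1\mathbf 1^\top/n)$. These matrices have bounded inverses, so we still have $\sigma_m(P_{2,1})\ge c\kappa$.

Given the restart times, a prefix is a concatenation of independent stationary pieces, followed by noise. So the $L_1$ distance between the prefix laws grows by a factor of at most $L$. Their $\chi^2$ divergence is therefore $O(\theta^2\kappa^{d_L})$.

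Fix a constant $t$ large enough for Lemma 1. The two changes multiply the mean of $\operatorname{sg}(x_1)\operatorname{sg}(x_{t'})$ by $2^{-t'-1}$. Hence the laws of $x_{1:t}$ remain at distance at least $c\theta$.

By the chain rule and Pinsker's inequality, a successful predictor defines a law on $[n]^t$ with $L_1$ error at most $\sqrt{2t\epsilon}$. Applying Lemma 11 at this accuracy, with $\kappa=C\sigma$, gives $N\ge c/(\epsilon\sigma^{d_L})$.

*Upper bound.* Apply Lemma 8 with $\eta=1/3$ and $\varepsilon=0$. Put $\xi=\delta RS+\zeta$, so that $\xi\le C\sigma^{-d_L/2}/\sqrt N$. It suffices to show that the KL error is $O(\xi^2)$ when $\xi$ is small.

Call a vector $v$ *good* if it is positive and $\|\Psi v\|\le KR\|v\|_1$, for a constant $K\geq1$ to be chosen. Lemma 10 gives
$$\|\Phi\|\le2S,\qquad\|\Psi\Phi\|\le2RS,\qquad\|\Psi\bar A_x\|\le CR,\qquad\|\Psi\pi\|\le CR.$$
For a good $v$ with $\|v\|_1=1$, it follows that $\|\Lambda v-v\|\le CK\xi$ and $\|\Psi\Lambda v\|\le2KR$. The definitions in (3) then give
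$$\|\widehat A_xv-A_xv\|\le CK\xi,\qquad\|\Psi\widehat A_xv\|\le CR(1+K\xi),\qquad\big|(\mathbf 1^\top+\Delta_\infty^\top\Psi)\Lambda v-1\big|\le CK\xi,$$
with $C$ independent of $K$.

Every entry of $A_xv$ is at least $\alpha$. Choose $K$ large and then $\xi$ small. Then $\widehat A_xv$ is good, and it agrees with $A_xv$ entrywise up to factors $1+O(\xi)$. Similarly, $\pi+\Phi\Delta_1$ is good and agrees with $\pi$ up to such factors.

Hilbert's projective distance between positive vectors is $\max_{i,j}\ln\frac{v_iv'_j}{v_jv'_i}$. By Birkhoff (1957), a matrix with entries in $[\alpha,1]$ contracts this distance by a factor of at most $(1-\alpha)/(1+\alpha)$. The errors of successive steps therefore sum geometrically. For every word $u$, the distance between $\widehat A_u(\pi+\Phi\Delta_1)$ and $A_u\pi$ is $O(\xi)$.

By (3), it follows that $\widehat\Pr[x\mid u]=(1+O(\xi))\Pr[x\mid u]$ for all $u$ and $x$. The KL divergence is at most the $\chi^2$ divergence, which is $O(\xi^2)$. ∎

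## A Testing Bounds

The following lemma combines the standard arguments of Le Cam and Assouad (see Tsybakov, 2009).

**Lemma 11.** *Suppose a class contains a $\beta$-pair or a $\beta$-cube with $\theta=C\epsilon/t$, for a sufficiently large constant $C$. Then $N_{\rm joint}\ge ct^2/(\epsilon^2\beta)$.*

*Proof.* Let $D=O(\theta^2\beta)$ bound the $\chi^2$ divergence between the relevant prefix laws. By Pinsker's inequality, the corresponding laws of $N$ prefixes are within $\sqrt{ND/2}$ in total variation.

For a pair, the two laws of $x_{1:t}$ are more than $2\epsilon$ apart in $L_1$. Choosing the one nearer to $\widehat P$ gives a test that is correct with probability at least $2/3$ under each. Hence $\sqrt{ND/2}\ge1/3$.

For a cube, we may assume $pt\theta\ge12\epsilon$. Estimate $\tau_j$ by the sign of the left side of (1), computed from $\widehat P$. Each wrong sign accounts for $L_1$ error at least $12\epsilon/k$, on disjoint sets of words. So the expected fraction of wrong signs is at most $1/12+1/3$. On the other hand, for uniform $\tau$ each sign is wrong with probability at least $\frac12\big(1-\sqrt{ND/2}\big)$. Hence $\sqrt{ND/2}\ge1/6$.

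In both cases $N\ge1/(18D)$. ∎
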